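# A short proof of the Ky Fan convergence rates for linear Gaussian Bayesian inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two convergence theorems of Neubauer and Pikkarainen for linear inverse problems with normal prior and normal noise. The finite dimensional estimates in the Ky Fan metric are obtained with the original constants. The rates for weighted Bayesian solutions of projected compact operator equations are obtained under the original Hölder source condition, parameter choice, and conditions linking noise level and dimension. Both theorems follow from one estimate, which is proved by coupling.

## 1. Introduction

We consider the equation

$$Tx=y \tag{1.1}$$

for a bounded linear operator between real separable Hilbert spaces $\mathcal X$ and $\mathcal Y$, together with its finite dimensional counterpart

$$A\bar x=\bar y,\qquad A\in\mathbb R^{m\times n}. \tag{1.2}$$

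Suppose that $\bar y+E$ is observed, where $E$ has distribution $N(0,\Sigma)$. The unknown is given the prior $N(\bar x_0,\Gamma)$, independently of the noise, and both covariance matrices are positive definite. The posterior is then the random measure (cf. [9, Theorem 3.7])

$$M_{\rm post}(\omega):=N(X_{\rm post}(\omega),\Gamma_{\rm post}), \tag{1.3}$$

where

$$\Gamma_{\rm post}:=(\Gamma^{-1}+A^T\Sigma^{-1}A)^{-1},\qquad X_{\rm post}:=\Gamma_{\rm post}\big(A^T\Sigma^{-1}(\bar y+E)+\Gamma^{-1}\bar x_0\big). \tag{1.4}$$

Hofinger and Pikkarainen [6, 7] used the Ky Fan metric to study the behaviour of these objects for small noise. Neubauer and Pikkarainen gave explicit bounds in fixed dimension [11, Theorem 3.1] and rates for discretizations of (1.1) whose dimension grows [11, Theorem 4.1]. We reprove both theorems in full.

The proof in [11] uses an exact formula for the Prokhorov distance between certain product measures. It also needs a Gaussian tail estimate, derived through a case distinction and an analysis of Stirling's remainder in even and odd dimensions. For growing dimension it quotes error estimates for projected Tikhonov regularization from [4, Section 5.2 and Lemma 5.10]. We replace these three ingredients as follows.

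- The posterior and its limit are sampled with the same null space component, which then cancels. No posterior density has to be computed.
- The $\chi^2$ density is bounded by its value at the mean, so that the tail estimate becomes a single chain of inequalities.
- One algebraic identity bounds the bias of the projected problem by twice the bias of the unprojected problem at a larger regularization parameter. This covers all source exponents in $[0,1]$ and needs no theory of projection methods.

We keep from [11] the splitting of the error into bias and noise, the form of the tail bound, and the use of the monotonicity of the $\chi^2$ density. The step from pointwise bounds to Ky Fan bounds is the affine case of [6, Theorem 6]. Bounding the Prokhorov distance by a coupling is classical [3, Section 11.3]. Products of a regularized operator with the inverse of a nearby one are a familiar tool in learning theory and regularization (see, e.g., [10] and [8, Lemma 4.3]). Whatever we need of these ideas is proved below.

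The later approaches known to us do not directly give the two theorems. Bochkina [2] treats more general likelihoods, with a point measure as the limit. Her Gaussian estimate [2, Lemma 2] contains a logarithmic factor that is absent from Theorem 4.1 below. Agapiou and Mathé [1] bound the second moment of the posterior error. By Markov's inequality, however, a second moment $r^2$ yields only the Ky Fan bound $r^{2/3}$ (cf. [5, Theorem 2.2]).

Section 2 contains the tail bound and the common estimate. The two theorems are deduced in Sections 3 and 4.

## 2. Preliminaries

We use the following two metrics (cf. [3]).

**Definition 2.1. (Prokhorov metric).** *For Borel probability measures $\mu_1,\mu_2$ on a metric space, let*

$$\rho_{\rm P}(\mu_1,\mu_2):=\inf\{\varepsilon>0:\ \mu_1(B)\le\mu_2(B^\varepsilon)+\varepsilon\ \text{ for all Borel sets }B\},$$

*where $B^\varepsilon$ consists of the points at distance less than $\varepsilon$ from $B$.*

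**Definition 2.2. (Ky Fan metric).** *For random variables $X_1,X_2$ with values in a separable metric space, let*

$$\rho_{\rm K}(X_1,X_2):=\inf\{\varepsilon>0:\ \mathbb P(\operatorname{dist}(X_1,X_2)>\varepsilon)<\varepsilon\}.$$

*For random measures the underlying distance is $\rho_{\rm P}$.*

We need Stirling's lower bound for the gamma function, which we write as

$$J_k:=\int_0^\infty u^{k-1}e^{-u}\,du\ \ge\ (2\pi/k)^{\frac12}(k/e)^k,\qquad k>0. \tag{2.1}$$

For completeness, we derive it by the usual variational application of Jensen's inequality. Let $G$ have distribution $N(\ln k-\frac1{2k},\frac1k)$ and density $q$. Substituting $u=e^t$ gives $J_k=\mathbb E[e^{kG-e^G}/q(G)]$. Hence

$$\ln J_k\ge k\,\mathbb EG-\mathbb Ee^G-\mathbb E\ln q(G)=(k\ln k-\tfrac12)-k+\tfrac12\ln(2\pi e/k),$$

which is (2.1).

For $d\in\mathbb N$ and $\tau>0$ put

$$\kappa_d(\tau):=\big(2\tau(d-\ln^-(\tau a_d))\big)^{\frac12},\qquad a_d:=2\pi d^2\big(\tfrac e2\big)^d,\qquad \ln^-t:=\min\{0,\ln t\}. \tag{2.2}$$

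**Proposition 2.3.** *If $\xi$ is a standard normal vector in $\mathbb R^d$ and $\tau>0$, then*

$$\mathbb P\big(\tau^{\frac12}\|\xi\|>\kappa_d(\tau)\big)\le\kappa_d(\tau).$$

**Proof.** Let $k:=d/2$ and $s:=d-\ln^-(\tau a_d)$. Then $s\ge d$ and $e^{-s}\le e^{-d}\tau a_d=2^{1-d}\pi d^2\tau$. The density $f(u)=u^{k-1}e^{-u/2}/(2^kJ_k)$ of $\|\xi\|^2$ decreases on $[d,\infty)$, and $f(d)\le(4\pi d)^{-1/2}$ by (2.1). Therefore

$$\mathbb P(\|\xi\|^2>2s)=\int_s^\infty 2f(2u)\,du=2^k\int_s^\infty e^{-\frac u2}f(u)\,du\le\Big(\frac{2^de^{-s}}{\pi d}\Big)^{\frac12}\le(2\tau d)^{\frac12}\le(2\tau s)^{\frac12}.$$

Since $\kappa_d(\tau)=(2\tau s)^{1/2}$, this is the assertion. ∎

The next proposition is the common source of both theorems. In it, adjoints and covariance operators refer to the given inner products.

**Proposition 2.4.** *Let $K:\mathcal U\to\mathcal V$ be a linear map of rank $p\ge1$ between finite dimensional real Hilbert spaces. Let $\lambda\ge0$ be a lower bound for its positive singular values, and let $\Pi$ be the orthogonal projector onto $\mathcal N(K)$. Let $\alpha,\sigma>0$, let $z,z_0\in\mathcal U$ and $g\in\mathcal V$ with $K^*Kz=K^*g$, and let $E$ have distribution $N(0,\sigma^2I)$ in $\mathcal V$. Define*

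$$Z:=(\alpha I+K^*K)^{-1}\big(K^*(g+E)+\alpha z_0\big),$$

$$M:=N\big(Z,\sigma^2(\alpha I+K^*K)^{-1}\big),\qquad \nu:=N(z,\sigma^2\alpha^{-1}\Pi),$$

*and*

$$b:=\|\alpha(\alpha I+K^*K)^{-1}(z_0-z)\|,\qquad L:=\max_{t\ge\lambda}\frac{t}{\alpha+t^2},\qquad \kappa:=\kappa_p\Big(\frac{\sigma^2}{\alpha+\lambda^2}\Big).$$

*Then $\eta:=\rho_{\rm K}(E,0)\le\kappa_{\dim\mathcal V}(\sigma^2)$, and*

$$\rho_{\rm K}(Z,z)\le\max\{\eta,\ b+L\eta\},\qquad \rho_{\rm K}(M,\nu)\le\max\{\eta,\ b+\kappa+L\eta\}. \tag{2.3}$$

**Proof.** The bound on $\eta$ follows from Proposition 2.3. Choose an orthonormal basis $(u_i)$ of $\mathcal U$ with $K^*Ku_i=\lambda_i^2u_i$, where $\lambda_i>0$ for $i\le p$ and $\lambda_i=0$ otherwise. We have

$$Z-z=\alpha(\alpha I+K^*K)^{-1}(z_0-z)+(\alpha I+K^*K)^{-1}K^*E.$$

The operator acting on $E$ has norm $\max_{i\le p}\lambda_i/(\alpha+\lambda_i^2)\le L$, so

$$\|Z-z\|\le b+L\|E\|. \tag{2.4}$$

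Now fix $\omega$. Take independent standard normal variables $\xi_i$ on an auxiliary probability space and set

$$U:=\sum_{i\le p}\frac{\sigma\xi_i}{(\alpha+\lambda_i^2)^{1/2}}\,u_i,\qquad W:=\sum_{i>p}\frac{\sigma\xi_i}{\alpha^{1/2}}\,u_i.$$

The vectors $Z(\omega)+U+W$ and $z+W$ have distributions $M(\omega)$ and $\nu$. By Proposition 2.3, $\|U\|\le\kappa$ outside an event of probability at most $\kappa$. Outside that event, the two vectors are at most $\|Z(\omega)-z\|+\kappa$ apart. Thus $M(\omega)(B)\le\nu(B^\varepsilon)+\kappa$ for every Borel set $B$ and every $\varepsilon>\|Z(\omega)-z\|+\kappa$. With (2.4) we obtain

$$\rho_{\rm P}(M(\omega),\nu)\le b+\kappa+L\|E(\omega)\|. \tag{2.5}$$

Each of (2.4) and (2.5) bounds a distance $D$ by $a+L\|E\|$ with a constant $a$. For $\varepsilon>\eta$ and $\varepsilon':=\max\{\varepsilon,a+L\varepsilon\}$ this gives

$$\mathbb P(D>\varepsilon')\le\mathbb P(\|E\|>\varepsilon)<\varepsilon\le\varepsilon'.$$

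Letting $\varepsilon\downarrow\eta$ proves (2.3). ∎

## 3. Convergence in the finite dimensional setting

Write $\Sigma=\sigma^2\hat\Sigma$, where $\hat\Sigma$ is fixed and has largest eigenvalue $1$. Distances and orthogonality in $\mathbb R^n$ and $\mathbb R^m$ are taken with respect to the norms

$$\|\bar x\|_\Gamma:=(\bar x^T\Gamma^{-1}\bar x)^{\frac12},\qquad \|\bar y\|_{\hat\Sigma}:=(\bar y^T\hat\Sigma^{-1}\bar y)^{\frac12}.$$

Let $P$ be the orthogonal projector onto $\mathcal N(A)$, and let $\bar x^\dagger$ be the least-squares solution of (1.2) closest to $\bar x_0$. Let $p\ge1$ be the rank of $A$, and let $\lambda_p$ be the smallest positive singular value of the matrix $\hat\Sigma^{-1/2}A\Gamma^{1/2}$.

The limit of the posterior will be

$$\mu_{\bar x^\dagger}:=N(\bar x^\dagger,P\Gamma). \tag{3.1}$$

This is the measure of [11, (3.3)]. Indeed, if the columns of $V_2$ form a Euclidean orthonormal basis of $\mathcal N(A\Gamma^{1/2})$, then $P=\Gamma^{1/2}V_2V_2^T\Gamma^{-1/2}$.

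**Theorem 3.1.** ([11, Theorem 3.1]). *Let $M_{\rm post}$ and $X_{\rm post}$ be given by* (1.3) *and* (1.4), *and put*

$$b_\sigma:=\frac{\sigma^2}{\sigma^2+\lambda_p^2}\|(I-P)(\bar x^\dagger-\bar x_0)\|_\Gamma,\qquad L_\sigma:=\frac{\max\{\sigma,\lambda_p\}}{\sigma^2+\max^2\{\sigma,\lambda_p\}}.$$

*Then, with $\kappa_d$ as in* (2.2),

$$\rho_{\rm K}(E,0)\le\kappa_m(\sigma^2), \tag{3.2}$$

$$\rho_{\rm K}(X_{\rm post},\bar x^\dagger)\le\max\big\{\rho_{\rm K}(E,0),\ b_\sigma+L_\sigma\,\rho_{\rm K}(E,0)\big\}, \tag{3.3}$$

$$\rho_{\rm K}(M_{\rm post},\mu_{\bar x^\dagger})\le\max\Big\{\rho_{\rm K}(E,0),\ b_\sigma+\kappa_p\Big(\frac{\sigma^2}{\sigma^2+\lambda_p^2}\Big)+L_\sigma\,\rho_{\rm K}(E,0)\Big\}. \tag{3.4}$$

*All three right-hand sides are $O\big(\sigma\sqrt{1+|\ln\sigma|}\big)$ as $\sigma\to0$.*

**Proof.** Let $K$ be $A$ regarded as a map between the two weighted spaces. Then $K^*=\Gamma A^T\hat\Sigma^{-1}$, the singular values of $K$ are those of the matrix $\hat\Sigma^{-1/2}A\Gamma^{1/2}$, and

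$$\Gamma_{\rm post}=\sigma^2(\sigma^2I+K^*K)^{-1}\Gamma.$$

A covariance matrix $C$ corresponds to the covariance operator $C\Gamma^{-1}$ in $(\mathbb R^n,\|\cdot\|_\Gamma)$. Likewise, $E$ has covariance operator $\sigma^2I$ in $(\mathbb R^m,\|\cdot\|_{\hat\Sigma})$. The choice

$$\alpha=\sigma^2,\qquad\lambda=\lambda_p,\qquad z=\bar x^\dagger,\qquad z_0=\bar x_0,\qquad g=\bar y$$

in Proposition 2.4 therefore gives $Z=X_{\rm post}$, $M=M_{\rm post}$, and $\nu=\mu_{\bar x^\dagger}$.

Since $\bar x_0-\bar x^\dagger\perp\mathcal N(A)$, we have $b\le b_\sigma$. Since $t/(\sigma^2+t^2)$ increases up to $t=\sigma$ and then decreases, we have $L=L_\sigma$. This proves (3.2)–(3.4). The rates follow from (2.2), $b_\sigma=O(\sigma^2)$, and $L_\sigma\le1/\lambda_p$. ∎

## 4. Convergence in the infinite dimensional setting

We now consider (1.1). Let $\Gamma$ be a positive definite self-adjoint trace class operator on $\mathcal X$, and equip $\mathcal X_\Gamma:=\mathcal D(\Gamma^{-1/2})$ with the norm $\|x\|_\Gamma:=\|\Gamma^{-1/2}x\|$. From here on, $T$ is regarded as an operator on $\mathcal X_\Gamma$, with adjoint $T^\#=\Gamma T^*$. The embedding of $\mathcal X_\Gamma$ in $\mathcal X$ is continuous and dense, so this preserves compactness and leaves $\overline{\mathcal R(T)}$ unchanged.

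Let $\mathcal Y_n\subset\overline{\mathcal R(T)}$ be subspaces of dimension $n$ whose orthogonal projectors $Q_n$ satisfy

$$Q_nh\to h\qquad\text{for every }h\in\overline{\mathcal R(T)}. \tag{4.1}$$

Put

$$T_n:=Q_nT,\qquad \mathcal X_n:=T^\#\mathcal Y_n,\qquad \gamma_n:=\|(I-Q_n)T\|_{\mathcal X_\Gamma,\mathcal Y}.$$

The space $\mathcal X_n$ carries the norm of $\mathcal X_\Gamma$. We write $P_n$ and $P$ for the orthogonal projectors of $\mathcal X_\Gamma$ onto $\mathcal X_n$ and $\mathcal N(T)$. For $y$ in the domain of the Moore–Penrose inverse $T^\dagger$, let $x^\dagger:=T^\dagger y$ and $x_n^\dagger:=T_n^\dagger y$.

The noise $E_n$ has distribution $N(0,\sigma^2I)$ in $\mathcal Y_n$. For $x_0\in\mathcal X_\Gamma$ and $\alpha>0$, the weighted approach of [11] uses the prior $N(P_nx_0,\sigma^2\alpha^{-1}I)$ on $\mathcal X_n$. The resulting posterior mean and posterior on $\mathcal X_n$ are

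$$X^\alpha_{{\rm post},n}:=(\alpha I+T^\#Q_nT)^{-1}\big(T^\#Q_n(y+E_n)+\alpha P_nx_0\big), \tag{4.2}$$

$$M^\alpha_{{\rm post},n}:=N\big(X^\alpha_{{\rm post},n},\ \sigma^2(\alpha I+T^\#Q_nT)^{-1}|_{\mathcal X_n}\big). \tag{4.3}$$

**Theorem 4.1.** ([11, Theorem 4.1]). *Let $T$ be compact, let* (4.1) *hold, and let $x^\dagger,x_0\in\mathcal X_\Gamma$ satisfy*

$$(I-P)x_0-x^\dagger=(T^\#T)^\mu v,\qquad v\in\mathcal N(T)^\perp,\quad\mu\in[0,1]. \tag{4.4}$$

*Let $\sigma\to0$ and $n\to\infty$ in such a way that $\sigma n^{1/2}\to0$ and*

$$\sigma nc^n\ge1\qquad\text{for a fixed }c>1. \tag{4.5}$$

*If $\mu=0$, suppose that $\alpha\to0$ and $\sigma^2n/\alpha\to0$. If $\mu>0$, suppose that $\alpha$ is of exact order $(\sigma n^{1/2})^{2/(2\mu+1)}$. Then*

$$\rho_{\rm K}(X^\alpha_{{\rm post},n},x^\dagger)\le\|(I-P_n)x^\dagger\|_\Gamma+r,\qquad \rho_{\rm K}(M^\alpha_{{\rm post},n},\delta_{x_n^\dagger})\le r, \tag{4.6}$$

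*where $\delta_{x_n^\dagger}$ is the point measure at $x_n^\dagger$ and*

$$r=\begin{cases}o(1),&\mu=0,\\[2pt] O\big(\gamma_n^{2\mu}+(\sigma n^{\frac12})^{\frac{2\mu}{2\mu+1}}\big),&\mu>0.\end{cases} \tag{4.7}$$

**Proof.** We may assume that $\alpha\le1$. Let $K:\mathcal X_n\to\mathcal Y_n$ be the restriction of $T_n$. Its adjoint $T^\#|_{\mathcal Y_n}$ maps onto $\mathcal X_n$ and is injective, because $\mathcal Y_n\subset\mathcal N(T^\#)^\perp$. Hence $K$ is bijective. From $\mathcal X_n^\perp=\mathcal N(T_n)\supset\mathcal N(T)$ we get $T_nP_n=T_n$ and $P_nP=0$. In particular, $KP_nx^\dagger=Q_nTx^\dagger=Q_ny$, so $x_n^\dagger=P_nx^\dagger$.

We apply Proposition 2.4 with $\lambda=0$, $z=x_n^\dagger$, $z_0=P_nx_0$, $g=Q_ny$, and $E=E_n$. Then $Z$ and $M$ are given by (4.2) and (4.3), while $p=n$, $\nu=\delta_{x_n^\dagger}$, and $L=\frac12\alpha^{-1/2}$. For $\tau\ge\sigma^2$, condition (4.5) gives $\tau a_n\ge\sigma^2n^2\ge c^{-2n}$, and thus

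$$\kappa_n(\tau)\le C(n\tau)^{\frac12},\qquad C:=(2+4\ln c)^{\frac12}.$$

We use this for $\tau=\sigma^2$ and $\tau=\sigma^2/\alpha$. By (2.3) and the triangle inequality, (4.6) then holds with

$$r:=b+\tfrac32\,C\sigma(n/\alpha)^{\frac12}. \tag{4.8}$$

To estimate $b$, put

$$S:=T^\#T,\qquad S_n:=T^\#Q_nT,\qquad R:=\alpha(\alpha I+S_n)^{-1},\qquad\beta:=\alpha+\gamma_n^2.$$

Since $S_n=S_nP_n=P_nS_n$, the operator $R$ commutes with $P_n$. Together with $P_nP=0$ and (4.4), this yields $b=\|RP_nS^\mu v\|_\Gamma\le\|RS^\mu v\|_\Gamma$. Moreover, $\|R\|\le1$ and $\|S-S_n\|=\|T^\#(I-Q_n)T\|=\gamma_n^2$. The identity

$$R(\beta I+S)=\alpha I+R(\gamma_n^2I+S-S_n)$$

therefore shows that $\|R(\beta I+S)\|\le\alpha+2\gamma_n^2\le2\beta$.

As $S$ is compact, $\mathcal N(T)^\perp$ has an orthonormal basis $(e_j)$ with $Se_j=s_je_j$ and $s_j>0$. It follows that

$$b^2\le4\|\beta(\beta I+S)^{-1}S^\mu v\|_\Gamma^2=4\sum_j\Big(\frac{\beta s_j^\mu}{\beta+s_j}\Big)^2\langle v,e_j\rangle_\Gamma^2. \tag{4.9}$$

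Let $\mu>0$. The inequality $\beta^{1-\mu}s_j^\mu\le\beta+s_j$ turns (4.9) into

$$b\le2\beta^\mu\|v\|_\Gamma\le2(\alpha^\mu+\gamma_n^{2\mu})\|v\|_\Gamma.$$

Both $\alpha^\mu$ and $\sigma(n/\alpha)^{1/2}$ are of order $(\sigma n^{1/2})^{2\mu/(2\mu+1)}$, so (4.8) gives (4.7).

Let $\mu=0$. Since $\|I-Q_n\|\le1$, the convergence in (4.1) is uniform on compact sets. Compactness of $T$ thus gives $\gamma_n\to0$, and hence $\beta\to0$. Dominated convergence in (4.9) shows that $b\to0$. The second term in (4.8) tends to zero by assumption. ∎

The proof also gives a bound that is not asymptotic. Under (4.4) and (4.5), for every $0<\alpha\le1$, the estimates (4.6) hold with

$$r=2\|v\|_\Gamma(\alpha+\gamma_n^2)^\mu+\tfrac32(2+4\ln c)^{\frac12}\,\sigma(n/\alpha)^{\frac12}.$$
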